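\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Pointwise oracle inequality for L\'evy processes]{A short proof of the pointwise oracle inequality for pure jump L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the oracle inequality of Bec and Lacour for the pointwise kernel estimation of a L\'evy density with a data-driven bandwidth. One symmetrization replaces truncation and Bernstein's inequality. Four moments suffice, and the numerical factor in the penalty does not depend on the kernel. As originally stated, the inequality omits a discretization term, and we show by an example that it can fail. We prove it with this term, which disappears under the conditions used to derive rates. The version with an estimated penalty is obtained in its original form, with four moments instead of thirty-two.
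\end{abstract}

\maketitle

\section{Introduction}

Let $(L_t)_{t\ge0}$ be a L\'evy process with characteristic function
\begin{equation}\label{cf}
\psi_t(u)=\E[e^{iuL_t}]=\exp\Big(t\int(e^{iux}-1)N(x)\,dx\Big),
\end{equation}
where $g(x)=xN(x)$ is integrable. The data are the increments $Z_k=L_{k\Delta}-L_{(k-1)\Delta}$, $1\le k\le n$, and $T=n\Delta$ is the length of the record. The goal is to estimate $g$ at a point $x_0\neq0$ when $\Delta$ is small and $T$ is large. For the integrated risk, adaptive estimators were built by \cite{CG09} at high frequency and by \cite{CG10} at fixed $\Delta$. Linear functionals at fixed $\Delta$ are treated by \cite{Kappus}.

\cite{BL} study the kernel estimators
\begin{equation}\label{est}
\hat g_h(x)=\frac1T\sum_{k=1}^nZ_kK_h(x-Z_k),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big),
\end{equation}
and choose $h$ at $x_0$ by the method of \cite{GL11}. Their main result, Theorem~3.2, compares the selected estimator with the best one in the collection. (All references to that paper are to its arXiv version.) For density estimation, pointwise inequalities of this kind can be found in \cite{GL14}, \cite{Rebelles} and \cite{BK}. Here the summands in \eqref{est} need not be bounded. Bec and Lacour therefore truncate them at a level depending on $h$, integrate the two regimes of Bernstein's inequality for the bounded part, and control the rest by a fifth moment. We know of no other proof of their theorem.

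In this paper we do not truncate. After multiplication by random signs, a sum is conditionally sub-Gaussian however large its terms are, and only its sum of squares remains to be controlled. A variance computation does this. The result is Lemma~\ref{dev}, a bound in the spirit of \cite{FN}, and it handles every stochastic term. The device is classical for self-normalized sums, see \cite{Efron} and \cite{Panchenko}, and \cite{GN} use random signs to build the thresholds in Lepski's method. What we add is that it suffices for the present problem. The deterministic comparison of bandwidths is that of Goldenshluger and Lepski, and we keep it. When the penalty is estimated, we use a second observation: only underestimation is harmful, and it can be ruled out on a fixed interval of frequencies by Markov's inequality.

The statement needs one correction. Under its own hypotheses, Theorem~3.2 of \cite{BL} is false, even when $\Delta\to0$. Its proof bounds the discretization bias by the total bias, but the discretization and smoothing biases can cancel. We prove the theorem for the same estimator, under weaker hypotheses, with the discretization term restored. We then recover the original inequality word for word in two cases, one of which is the setting of all the rate results in \cite{BL}. Their Theorem~3.3, on the estimated penalty, needs no correction.

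Section~\ref{not} lists the assumptions and Section~\ref{risk} states the results. The counterexample is in Section~\ref{ex} and the proofs are in Section~\ref{proofs}. The whole proof of the main theorem is in Sections~\ref{p1}--\ref{p3}. Apart from textbook facts, it uses only Hoeffding's inequality for random signs.

\section{Notations and assumptions}\label{not}

We write $f^*(u)=\int e^{iux}f(x)dx$ for the Fourier transform, $\star$ for convolution, $\|\cdot\|_p$ for the $\mathbb L^p$ norm and $[x]_+=\max(x,0)$. We exclude the trivial case $g=0$. The conditions on $g$ keep the labels they have in \cite{BL}.
\begin{description}
\item[G1] $g\in\mathbb L^2$.
\item[G2] $(g^*)'\in\mathbb L^1$.
\item[G3($p$)] $\int|x|^{p-1}|g(x)|dx<\infty$.
\item[G5] $g$ has a bounded derivative.
\end{description}
Since $g$ is integrable, G3($p$) becomes stronger as $p$ increases. Under G3(4), $g^*$ is of class $C^3$. Then G2 and Fourier inversion show that $g$ has a version continuous outside $0$, and this version defines $g(x_0)$. The kernel satisfies
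\begin{description}
\item[K0] $K$ is bounded and integrable, and $\int K=1$.
\end{description}
Condition K1 of \cite{BL} also requires $K^*\in\mathbb L^1$, which we do not need.

Let $P_\Delta$ be the law of $Z_1$, and put
$$
g_\Delta=P_\Delta\star g,\qquad \sigma^2=\frac{\|(g^*)'\|_1+\|g^*\|_2^2}{2\pi}.
$$
The bandwidths range over $H=\{j/M:1\le j\le M\}$. Throughout, for a fixed $a>0$,
$$
\Delta\le1,\qquad T\ge2,\qquad M\le aT^{1/3}.
$$
The letter $C$ denotes constants that depend only on $g$, $K$ and $a$.

\section{Risk bound}\label{risk}

\subsection{Fixed bandwidth}
We use the following facts about the increments. The first and the last go back to \cite{CG09,CG10}.

\begin{lem}\label{inc}
Under G1, G2 and G3(4),
$$
zP_\Delta(dz)=\Delta g_\Delta(z)\,dz,\qquad z^2P_\Delta(dz)\le\sigma^2\Delta\,dz,\qquad \E[Z_1^2+Z_1^4]\le C\Delta .
$$
\end{lem}

In particular $\E|Z_1|\le\Delta\|g\|_1$, and
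\begin{equation}\label{meanvar}
\E[\hat g_h]=K_h\star g_\Delta,\qquad \Var[\hat g_h(x_0)]\le v_h:=\frac{\sigma^2\|K\|_2^2}{Th}.
\end{equation}

\subsection{Bandwidth selection}
The rule of \cite{BL} is as follows. Let $\hat g_{h,h'}=K_{h'}\star\hat g_h=\hat g_{h',h}$, and define
$$
V(h)=C_0\frac{\log T}{Th},\qquad
A(h)=\max_{h'\in H}\big[\,|\hat g_{h,h'}(x_0)-\hat g_{h'}(x_0)|^2-V(h')\big]_+ .
$$
Then $\hat h$ is any measurable minimizer of $A+V$ over $H$.

\begin{thm}\label{main}
Assume K0, G1, G2 and G3(4), and take $C_0=c\,\sigma^2\|K\|_2^2$ with $c\ge16$. For every $h\in H$,
\begin{equation}\label{core}
\E\big[|\hat g_{\hat h}(x_0)-\E[\hat g_h(x_0)]|^2\big]\le C\big\{\|g_\Delta-\E[\hat g_h]\|_\infty^2+V(h)\big\}.
\end{equation}
Consequently,
\begin{equation}\label{oracle}
\E\big[|\hat g_{\hat h}(x_0)-g(x_0)|^2\big]\le C\Big\{\inf_{h\in H}\big\{\|g-\E[\hat g_h]\|_\infty^2+V(h)\big\}+\|g-g_\Delta\|_\infty^2\Big\}.
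\end{equation}
\end{thm}

Theorem~3.2 of \cite{BL} assumes K1, G1, G2, G3(5) and $c\ge16\max(1,\|K\|_\infty)$. These conditions imply ours. Its conclusion is
\begin{equation}\label{BL}
\E\big[|\hat g_{\hat h}(x_0)-g(x_0)|^2\big]\le C\Big\{\inf_{h\in H}\big\{\|g-\E[\hat g_h]\|_\infty^2+V(h)\big\}+\frac{\log T}{T}\Big\}.
\end{equation}
The term $(\log T)/T$ is immaterial, since $V(h)\ge C_0(\log T)/T$. So the only difference is the last term of \eqref{oracle}. It cannot be dropped in general (Section~\ref{ex}), but it is often absorbed.

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{main}:
\begin{enumerate}
\item[(i)] \eqref{BL} holds if G5 holds and $\Delta\le an^{-1/3}$;
\item[(ii)] \eqref{BL} holds for all $\Delta\le1$ if G5 holds and $|K^*|\le1$, for instance if $K\ge0$;
\item[(iii)] with no further assumption, \eqref{BL} holds once $\|g-\E[\hat g_h]\|_\infty$ is replaced by its monotone envelope $\sup_{0<t\le h}\|g-\E[\hat g_t]\|_\infty$.
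\end{enumerate}
\end{cor}

The constant $\sigma^2$ is unknown. Bec and Lacour estimate it by
$$
\hat\sigma^2=\frac1{2\pi}\int_{|u|\le T^{1/3}}\big(|\hat\eta(u)|+|\hat\theta(u)|^2\big)du,
$$
where $\hat\theta(u)=T^{-1}\sum_kZ_ke^{iuZ_k}$ and $\hat\eta(u)=T^{-1}\sum_kZ_k^2e^{iuZ_k}$.

\begin{thm}\label{emp}
Assume K0, G1, G2, G3(4), G5 and $\Delta\le an^{-1/3}$, and take $C_0=c\,\hat\sigma^2\|K\|_2^2$ with $c\ge32$. Then \eqref{BL} holds with $\E[V(h)]$ in place of $V(h)$. Moreover $\E[\hat\sigma^2]\le C$.
\end{thm}

This contains Theorem~3.3 of \cite{BL}, which also requires G3(32), Sobolev regularity of $g$ and $xg(x)$, and a moment condition on $K$.

Rates follow in the usual way. In case (i), or under Theorem~\ref{emp}, suppose that $\|g-K_h\star g\|_\infty=O(h^\beta)$ for some $\beta\ge1$. This holds for a $\beta$-H\"older function and a kernel of sufficient order \citep[Section~1.2]{Tsybakov}. Take $M=\lfloor T^{1/3}\rfloor$ and $h\in H$ of order $((\log T)/T)^{1/(2\beta+1)}$. By \eqref{disc} below the bias is $O(h^\beta+\Delta)$, so the risk is $O\big(((\log T)/T)^{2\beta/(2\beta+1)}\big)$.

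\section{An example}\label{ex}

The selection rule only compares the estimators with one another, so it aims at $g_\Delta$ and not at $g$. It cannot detect a bandwidth at which the kernel happens to undo the convolution with $P_\Delta$.

Let $\varphi$ be the standard normal density and $\varphi_t(x)=\varphi(x/t)/t$. Take $N=\varphi$, so that $g(x)=x\varphi(x)$ satisfies all the conditions of Section~\ref{not}. Take $x_0=1$, $d_j=2^{-3^j}$ and
$$
K=\varphi+\sum_{j\ge1}d_j\,(\varphi-\varphi_{1/d_j}).
$$
This kernel satisfies K0 and $K^*\in\mathbb L^1$, hence K1.

\begin{prop}\label{counter}
Fix any $c\ge16$ and let $C_0=c\,\sigma^2\|K\|_2^2$. There is a sequence of pairs $(n,\Delta)$ with $\Delta\to0$, $T\to\infty$ and $M=T^{1/3}$ along which \eqref{BL} holds for no constant $C$.
\end{prop}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{inc}}\label{p1}
By \eqref{cf} and G3(4), $\psi_\Delta$ is of class $C^4$. So $Z_1$ has four moments, and its cumulants are $\Delta\int x^{j-1}g(x)dx$, $1\le j\le4$. Each moment is a polynomial in the cumulants without constant term, which gives the last claim since $\Delta\le 1$. The Fourier transforms of $zP_\Delta(dz)$ and $z^2P_\Delta(dz)$ are
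\begin{equation}\label{der}
-i\psi_\Delta'=\Delta g^*\psi_\Delta,\qquad -\psi_\Delta''=\big(-i\Delta(g^*)'+\Delta^2(g^*)^2\big)\psi_\Delta .
\end{equation}
The first is the transform of $\Delta g_\Delta$. The second has $\mathbb L^1$ norm at most $2\pi\sigma^2\Delta$, so by inversion $z^2P_\Delta(dz)$ has a density bounded by $\sigma^2\Delta$. \qed

\subsection{Proof of Theorem~\ref{main}}\label{p2}
We rely on the following lemma, proved in Section~\ref{p3}.

\begin{lem}\label{dev}
Let $X_1,\dots,X_n$ be independent with finite fourth moments, and let $S=\sum_k(X_k-\E X_k)$. If $s,v>0$ and $\sum_k\E X_k^2\le v$, then
$$
\E\big[S^2-16sv\big]_+\le16ve^{-s}+\frac{2s}{v}\sum_k\E X_k^4 .
$$
\end{lem}

Fix $h\in H$. All estimators are evaluated at $x_0$, which we omit. Put
$$
\kappa=\|K\|_1,\qquad B(h)=\|g_\Delta-K_h\star g_\Delta\|_\infty,\qquad W(h)=16v_h\log T\le V(h).
$$

\medskip\noindent$\bullet$ \emph{Comparison of bandwidths.}
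By the symmetry of $\hat g_{h,h'}$ and the definitions of $A$ and $\hat h$,
\begin{align*}
|\hat g_{\hat h}-\hat g_h|^2&\le2|\hat g_{h,\hat h}-\hat g_{\hat h}|^2+2|\hat g_{\hat h,h}-\hat g_h|^2\\
&\le2\big(A(h)+V(\hat h)\big)+2\big(A(\hat h)+V(h)\big)\le4\big(A(h)+V(h)\big).
\end{align*}
With \eqref{meanvar}, this gives
\begin{equation}\label{sel}
\E\big[|\hat g_{\hat h}-\E\hat g_h|^2\big]\le8\,\E[A(h)+V(h)]+2W(h).
\end{equation}
Define $D(h)$ like $A(h)$, with $W$ in place of $V$, so that $A(h)\le D(h)$. To get \eqref{core} it suffices to show that
\begin{equation}\label{goal}
\E[D(h)]\le C\{B(h)^2+W(h)\}.
\end{equation}

\medskip\noindent$\bullet$ \emph{Deviations.}
For a function $f$, let $X_k=Z_kf(x_0-Z_k)/T$ and $\xi(f)=\sum_k(X_k-\E X_k)$. Suppose that
\begin{equation}\label{size}
\|f\|_2\le\|K_h\|_2\quad\text{and}\quad\|f\|_\infty\le\|K_h\|_\infty .
\end{equation}
Lemma~\ref{inc} gives $\sum_k\E X_k^2\le v_h$ and $\sum_k\E X_k^4\le C/(T^3h^4)$. Lemma~\ref{dev} with $v=v_h$ and $s=\frac13\log T$ then gives
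\begin{equation}\label{rh}
\E\big[3\xi(f)^2-W(h)\big]_+\le r(h):=C\Big(\frac1{T^{4/3}h}+\frac{\log T}{T^2h^3}\Big).
\end{equation}
We have $\sum_{h'\in H}1/h'\le M(1+\log M)$, $\sum_{h'\in H}1/h'^3\le2M^3$ and $1/h\le M$. Since $M^3\le a^3T$ and $h\le1$, it follows that
\begin{equation}\label{sums}
\sum_{h'\in H}r(h')\le C\frac{\log T}{T}\le CW(h),\qquad Mr(h)\le CW(h).
\end{equation}

\medskip\noindent$\bullet$ \emph{Conclusion.}
By \eqref{meanvar},
$$
\hat g_{h,h'}-\hat g_{h'}=K_{h'}\star(K_h\star g_\Delta-g_\Delta)(x_0)+\kappa\,\xi(f_{h'})-\xi(K_{h'}),
\qquad f_{h'}=\frac{K_{h'}\star K_h}{\kappa}.
$$
The first term is at most $\kappa B(h)$ in absolute value. Therefore
\begin{align*}
D(h)\le3\kappa^2B(h)^2+\kappa^2W(h)&+\kappa^2\sum_{h'\in H}\big[3\xi(f_{h'})^2-W(h)\big]_+\\
&+\sum_{h'\in H}\big[3\xi(K_{h'})^2-W(h')\big]_+ .
\end{align*}
By Young's inequality, every $f_{h'}$ satisfies \eqref{size} at the bandwidth $h$. The function $K_{h'}$ satisfies it at the bandwidth $h'$. So by \eqref{rh} the two sums have expectations at most $Mr(h)$ and $\sum_{h'}r(h')$, and \eqref{sums} yields \eqref{goal}. This proves \eqref{core}.

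Finally, $g$ and $\E[\hat g_h]$ are continuous at $x_0$, so
\begin{equation}\label{tri}
|\E[\hat g_h(x_0)]-g(x_0)|\le\|g-\E[\hat g_h]\|_\infty,\qquad B(h)\le\|g-\E[\hat g_h]\|_\infty+\|g-g_\Delta\|_\infty .
\end{equation}
Hence \eqref{core} implies \eqref{oracle}. \qed

\subsection{Proof of Lemma~\ref{dev}}\label{p3}
Let $(X_k')$ be a copy of $(X_k)$ and let $(\varepsilon_k)$ be independent uniform signs, the three families being independent. Put $R=\sum_k\varepsilon_kX_k$ and $Q=\sum_kX_k^2$. The function $F(x)=[x^2-16sv]_+$ is convex and even. Jensen's inequality, the symmetry of $X_k-X_k'$, and convexity again give
$$
\E F(S)\le\E F\Big(\sum_k\varepsilon_k(X_k-X_k')\Big)\le\E F(2R)\le4\,\E[R^2-2sQ]_++8s\,\E[Q-2v]_+ .
$$
Given $(X_k)$, the inequality of \cite{Hoeffding} states that $R^2>y$ has probability at most $2e^{-y/(2Q)}$ (and $R=0$ if $Q=0$). Integrating over $y>2sQ$,
$$
\E[R^2-2sQ]_+\le4e^{-s}\,\E Q\le4ve^{-s}.
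$$
Since $\E Q\le v$ and $[x-v]_+\le x^2/(4v)$ for all real $x$,
$$
\E[Q-2v]_+\le\E[Q-\E Q-v]_+\le\frac{\Var Q}{4v}\le\frac1{4v}\sum_k\E X_k^4 .
$$
The lemma follows. \qed

\subsection{Proof of Corollary~\ref{cor}}
In each case we bound the last term of \eqref{oracle}. Under G5,
\begin{equation}\label{disc}
\|g-g_\Delta\|_\infty\le\|g'\|_\infty\E|Z_1|\le C\Delta .
\end{equation}

(i) Here $\Delta^2\le a^3/T$.

(ii) By Parseval's identity and the inequality $\rho^\Delta\le1-\Delta(1-\rho)$ for $0\le\rho\le1$,
\begin{align*}
2\pi\|g\|_1\|g-\E[\hat g_h]\|_\infty&\ge\int|g^*(u)|^2\big(1-\operatorname{Re}[K^*(hu)\psi_\Delta(u)]\big)du\\
&\ge\int|g^*|^2(1-|\psi_1|^\Delta)\ge\Delta\int|g^*|^2(1-|\psi_1|).
\end{align*}
The last integral is positive, because $|\psi_1(u)|<1$ for $u\ne0$. So $\Delta\le C\|g-\E[\hat g_h]\|_\infty$ for every $h$.

(iii) As $t\to0$, $\E[\hat g_t]=K_t\star g_\Delta$ tends to $g_\Delta$ in $\mathbb L^1$, hence almost everywhere along a subsequence. So $\|g-g_\Delta\|_\infty\le\sup_{0<t\le h}\|g-\E[\hat g_t]\|_\infty$. \qed

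\subsection{Proof of Theorem~\ref{emp}}
The bounds \eqref{sel} and \eqref{goal} remain valid when $V$ is random. Let $\Omega=\{\hat\sigma^2\ge\sigma^2/2\}$. Since $c\ge32$, we have $W\le V$ on $\Omega$, and so $W\le V+W(1/M)\one_{\Omega^c}$ on $H$. Thus
$$
A(h)\le D(h)+W(1/M)\one_{\Omega^c},\qquad W(h)\le\E[V(h)]+W(1/M)\pr(\Omega^c),
$$
and
$$
\E\big[|\hat g_{\hat h}-\E\hat g_h|^2\big]\le C\Big\{B(h)^2+\E[V(h)]+M\,\pr(\Omega^c)\frac{\log T}{T}\Big\}.
$$
In view of \eqref{tri}, \eqref{disc} and $\Delta^2\le a^3/T$, it is enough to show that $\pr(\Omega^c)\le CT^{-1/2}$.

Fix $U$, depending only on $g$, such that $\frac1{2\pi}\int_{-U}^U(|(g^*)'|+|g^*|^2)\ge\frac34\sigma^2$. We may assume $T^{1/3}\ge U$, since otherwise the claim is trivial. As $|\hat\theta|^2\ge|g^*|^2-2\|g\|_1|\hat\theta-g^*|$,
$$
\hat\sigma^2\ge\tfrac34\sigma^2-Y,\qquad Y=\frac1{2\pi}\int_{-U}^U\big(|\hat\eta+i(g^*)'|+2\|g\|_1|\hat\theta-g^*|\big).
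$$
By Lemma~\ref{inc}, $\hat\theta(u)$ and $\hat\eta(u)$ have variances at most $C/T$. By \eqref{der} and the bound $|1-\psi_\Delta(u)|\le|u|\Delta\|g\|_1$, their means are within $C\Delta$ of $g^*(u)$ and $-i(g^*)'(u)$ on $[-U,U]$. Hence $\E Y\le C(T^{-1/2}+\Delta)\le CT^{-1/2}$, and Markov's inequality gives $\pr(\Omega^c)\le\pr(Y>\sigma^2/4)\le CT^{-1/2}$.

The same variance bounds give $\E|\hat\eta|\le|(g^*)'|+|g^*|^2+CT^{-1/2}$ and $\E|\hat\theta|^2\le|g^*|^2+C/T$. Integrating over $|u|\le T^{1/3}$ shows that $\E[\hat\sigma^2]\le C$. \qed

\subsection{Proof of Proposition~\ref{counter}}
All $O(\cdot)$ terms below are in the supremum norm and uniform in $k$. Let $w_t=\varphi_t\star g-g$. Taylor's formula gives $w_t=O(\min(t^2,1))$. Also $w_1(1)=\frac12\varphi_{\sqrt2}(1)-\varphi(1)\ne0$.

Take $\Delta=d_k$. We have $d_k/d_j\le\Delta^{2/3}$ for $j<k$, and $\sum_{j>k}d_j\le2\Delta^3$. Therefore
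$$
K_\Delta\star g-g=\Big(1+\sum_jd_j\Big)w_\Delta-\sum_jd_j\,w_{d_k/d_j}=-\Delta w_1+O(\Delta^{4/3}).
$$
The law $P_\Delta$ is compound Poisson, so $P_\Delta\star f=f+\Delta(\varphi\star f-f)+O(\Delta^2\|f\|_\infty)$ for bounded $f$. Applying this to $g$ and to $K_\Delta\star g$, we find
\begin{equation}\label{cancel}
g_\Delta-g=\Delta w_1+O(\Delta^2),\qquad \E[\hat g_h]-g=O(\Delta^{4/3})\quad\text{for }h=\Delta .
\end{equation}

Keep $k$ fixed, and let $n=m^3\Delta^{-4}$ with the integer $m$ tending to infinity. Then $M=T^{1/3}=m/\Delta$ is an integer and $\Delta\in H$. By \eqref{cancel}, the expression in braces in \eqref{BL} has upper limit $O(\Delta^{8/3})$.

On the other hand, apply \eqref{core} with $h=1/M$. We have $V(1/M)\to0$. Also $K_{1/M}\star g_\Delta\to g_\Delta$ uniformly, because $g_\Delta$ is bounded and uniformly continuous. So $\hat g_{\hat h}(1)\to g_\Delta(1)$ in quadratic mean, and the left side of \eqref{BL} tends to
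$$
|g_\Delta(1)-g(1)|^2=\Delta^2w_1(1)^2+O(\Delta^3).
$$
Choosing $m=m_k$ large enough for each $k$, we obtain a sequence along which the ratio of the left side to the braces is at least of order $d_k^{-2/3}$. This tends to infinity. \qed

\end{document}
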